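# Tree Depth and the Price of Majoritary Reasons in Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction of a Boolean random forest can be explained by a *sufficient reason*, which is hard to compute, or by a *majoritary reason*, which is easy to compute but can be much longer. Majoritary reasons depend on the trees used to represent the classifier, so they might be shortened by rewriting the forest. We determine almost exactly how far this can go in the worst case, for forests of depth at most $d$ in which every instance, positive or negative, has a sufficient reason with at most $k$ literals, where $k \ge d$. First, such a forest has at most $(400k/d)^d$ relevant features, whatever the number of its trees, and this is optimal up to the constant $400$. Once the irrelevant features are pruned, the same bound holds for the length of every majoritary reason. Second, no rewriting of moderate size improves the exponent $d$. For fixed $d \ge 2$ and large $k$, we construct such a forest, of size polynomial in $k$, for which every equivalent forest with at most $2^{\sqrt k/\log k}$ nodes has an instance whose majoritary reasons all contain $\Omega(k^d/\log^{d-1} k)$ literals. Both bounds are unconditional and extend to boosted trees over Boolean features.

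## 1 Introduction

An explanation of an automated decision should be correct, short enough to read, and cheap to compute. For random forests [6], these requirements conflict. The standard correct explanation is a *sufficient reason* [8], an irredundant set of feature values that forces the prediction. Recognizing one is DP-complete [12].

Audemard, Bellart, Bounia, Koriche, Lagniez and Marquis [3] proposed a tractable substitute. A *majoritary reason* forces the votes of a fixed strict majority of the trees, a condition that can be checked one tree at a time. These reasons were short in their experiments. They also showed that majoritary reasons can be arbitrarily longer than sufficient reasons.

Their example for this gap consists of parity trees that cancel in pairs, together with a constant tree. It computes a constant function, so the gap disappears when the irrelevant features are removed. Moreover, its trees are as deep as its reasons are long, whereas the depth of trained trees is often capped. This leaves a natural question. Suppose that a forest is shallow and that all its predictions have short explanations. How short can its majoritary reasons be made by passing to an equivalent forest?

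**Related Work.** The gap example of [3] is the closest earlier result. Majoritary reasons were later adapted to boosted trees, under the name of tree-specific explanations [4], and the parameterized complexity of explaining ensembles was studied in [5, 16]. In these works the ensemble is given. Methods that replace an ensemble by an equivalent model, such as born-again trees [18] and functionally identical pruning [9], optimize the size or depth of that model.

Testing a term tree by tree resembles evaluating a circuit on a partially known input. Making such an evaluation exact is the subject of hazard-free complexity, where strong lower bounds are known [11]. Those bounds show that a small circuit fails to recognize some implicant. Our question requires showing that it recognizes no short implicant of some instance.

Our upper bound belongs to a line of work on the number of relevant variables of a Boolean function [7, 14, 17, 19]. If every instance has a sufficient reason of size at most $k$, this number is $O(4^k)$ [19], and exponential growth is unavoidable in general. The bounds of [7, 14] use the degree of the exact polynomial representation, which can be large even for forests of depth one. We know of no earlier bound that is polynomial in $k$ for forests of a fixed depth $d \ge 2$.

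**Contributions.** Consider a forest of depth at most $d$ in which every instance has a sufficient reason of size at most $k$, with $k \ge d$.

We show that it has at most $(400k/d)^d$ relevant features (Proposition 2), and that $\lfloor k/d\rfloor^d$ can be reached (Proposition 4). The upper bound holds for every polynomial threshold function of degree $d$. For fixed $d$, pruning the irrelevant features therefore leaves majoritary reasons of size $O(k^d)$.

Our lower bound (Proposition 5) shows that, in the worst case, this pruning is nearly the best that a rewriting of moderate size can do. Fix $d \ge 2$, and allow the new forest $S$ nodes, where $S$ lies between a suitable polynomial in $k$ and $2^{\sqrt k/\log k}$. Then majoritary reasons of size
$$\Omega\!\left(\frac{k^d}{(\log\log S)^{d-1}}\right)$$
can be unavoidable. The new forest may have any depth and any number of trees within this budget, and it may use real weights.

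All proofs are collected at the end of the paper.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are in base 2. An *instance* is a vector $\mathbf x\in\{0,1\}^n$ of feature values. A *term* is a consistent conjunction of literals. Its size is its number of literals, and it *covers* the instances that satisfy it. A feature is *relevant* to a classifier if flipping it changes the class of some instance.

A *random forest* $F$ is a multiset of decision trees that test Boolean features and have leaves labeled 0 or 1. It classifies $\mathbf x$ as positive if strictly more than half of its trees output 1. Its *depth* is the largest depth of its trees, and its *size* $|F|$ is their total number of nodes. Two forests are *equivalent* if they classify all instances alike.

**Definition 1** ([3, 8]). A *sufficient reason* for $\mathbf x$ given $F$ is an inclusion-minimal term that covers $\mathbf x$ and forces $F$ to output $F(\mathbf x)$. A *majoritary reason* is an inclusion-minimal term that covers $\mathbf x$ and forces each tree in some strict majority of the trees to output $F(\mathbf x)$.

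Let $\mathrm{suf}(F)$ be the maximum, over all instances, of the size of a shortest sufficient reason. This is the certificate complexity of the classifier, so equivalent forests have the same value. Define $\mathrm{maj}(F)$ in the same way from majoritary reasons, ignoring instances with a tied vote, which have none.

**Example 1.** Let $T$ be the tree that tests $x_1$ and outputs $x_2$ if $x_1=1$, and $x_3$ otherwise. Let $F$ consist of $T$ and two trees computing $x_4$ and $\overline x_4$. Then $F$ is equivalent to $T$. The instance $(1,1,1,1)$ has the sufficient reasons $x_1\wedge x_2$ and $x_2\wedge x_3$. Its majoritary reasons are obtained by adding $x_4$ to these terms.

Our proofs apply to a larger class of models. A *scored forest* $G$ is a multiset of trees with real leaves. It classifies $\mathbf x$ as positive if and only if the score $V_G(\mathbf x)=\sum_{T\in G}T(\mathbf x)$ is positive. A term $t$ *secures* a positive instance $\mathbf x$ if it covers $\mathbf x$ and
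$$\sum_{T\in G}\ \min\{T(\mathbf x') : t \text{ covers } \mathbf x'\}\;>\;0. \tag{1}$$
The inclusion-minimal such terms are the tree-specific explanations of [4].

We view a random forest as a scored forest by relabeling its 0-leaves with $-1$. Condition (1) then says that $t$ forces a strict majority of the trees to vote 1.

## 3 Sparsity of Random Forest Explanations

### 3.1 Relevant Features

We start with a statement that makes no assumption on $\mathrm{suf}(F)$. It counts the features that can decide the class alone once a few others are known.

**Definition 2.** A feature $x_i$ is *$\kappa$-decisive* for a classifier if there is a term $t$ of size at most $\kappa$, not mentioning $x_i$, such that the restriction of the classifier to the instances covered by $t$ is $x_i$ or $\overline x_i$.

**Example 2.** In Example 1, the term $x_1$ shows that $x_2$ is 1-decisive. The term $x_2\wedge\overline x_3$ shows that $x_1$ is 2-decisive.

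An arbitrary classifier can have $2^\kappa$ such features, since $\kappa$ bits can serve as an address in a table. A shallow forest has far fewer.

**Proposition 1.** *For $d\ge1$ and $\kappa\ge0$, the number of $\kappa$-decisive features of a scored forest of depth at most $d$ is at most*
$$4(2\kappa+1)\,e^{2d}\binom{3\kappa+d+1}{d-1}.$$

The proof is a dimension count. The difficulty is that the witnessing terms, although each is short, may together involve many features. We restrict the score polynomial to a random real subspace of dimension $O(\kappa)$, which meets the affine space defined by each of these terms. This is a quantitative form of the general-position method used by Lovász [13] for set-pair inequalities. We then apply the standard bound on rank in terms of trace and Frobenius norm (see [2]).

When all instances have short sufficient reasons, every relevant feature is decisive for a small $\kappa$. Define the *pruned forest* $F^\circ$ by fixing every irrelevant feature to 0 in every tree of $F$ and removing the corresponding tests. It is equivalent to $F$, and neither its size nor its depth is larger.

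**Proposition 2.** *Let $1\le d\le k$, and let $F$ be a random or scored forest of depth at most $d$ with $\mathrm{suf}(F)\le k$. Then $F$ has at most $(400k/d)^d$ relevant features. Hence every sufficient reason, majoritary reason or tree-specific explanation given $F^\circ$ has size at most $(400k/d)^d$.*

This covers all majoritary reasons of $F^\circ$, including those found by the greedy algorithm of [3] under any elimination order.

The bound on relevant features needs short reasons for both classes. A disjunction of $n$ features is computed by a forest of depth one, and all its positive instances have sufficient reasons of size one.

### 3.2 Selector Forests

Our examples are table look-ups, in the tradition of address functions and cheat sheets [1, 14].

**Definition 3.** Let $r\ge0$ and $s\ge1$, and let $A$ be a nonempty finite set. For $i\in[r]$ and $v\in A$, let $L_{i,v}$ be an affine form with integer coefficients in a set of *selector features*. An instance *selects* the address $a\in A^r$ if, for all $i$ and $v$,
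$$L_{i,v}=\begin{cases}1&\text{if } v=a_i,\\ 0&\text{otherwise.}\end{cases}$$
Each address $a$ has a *cell* of $s$ further features $y_{a,1},\dots,y_{a,s}$. The *selector function* accepts an instance if and only if it selects an address and all features in the cell of that address are 1.

**Proposition 3.** *Suppose that there are $n_0$ selector features, and that in each $L_{i,v}$ the absolute values of the coefficients, including the constant, sum to at most $B$, where $B\ge1$. Let $d=r+1$. The selector function is computed by a decision tree of depth at most $n_0+s$. It is also computed by a random forest of depth at most $d$ and size $O\big(d^2s\,(|A|B)^{d+1}\big)$.*

Taking each $L_{i,v}$ to be a single feature shows that Proposition 2 is tight up to its constant, for the whole range of depths.

**Proposition 4.** *For all $1\le d\le k$, there is a random forest $F$ of depth at most $d$ with $\mathrm{suf}(F)\le k$ and at least $\lfloor k/d\rfloor^d$ relevant features.*

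### 3.3 Majoritary Reasons

Many relevant features do not by themselves force long majoritary reasons. In the example behind Proposition 4, a tree can check whether a cell is selected before reading it.

Now suppose that $L_{i,v}$ is a long sum that vanishes by cancellation. Some trees then gain from a feature of an unselected cell and others lose from it. The total vote is unaffected, but a term that leaves this feature free forces none of these trees. For suitable forms $L_{i,v}$, we prove that every representation of moderate size has this defect.

**Proposition 5.** *There are absolute constants $c,C>0$ with the following property. Let $b\ge d\ge2$ and $k\ge C\,d\,b^2\log b$ be integers. There is a random forest $F$ of depth at most $d$ and size $k^{O(d)}$ such that:*

1. *$F$ is equivalent to a decision tree of depth at most $k$, so $\mathrm{suf}(F)\le k$.*
2. *Every scored forest $G$ equivalent to $F$ with $|G|\le2^b$ has a positive instance that is secured only by terms of size at least*
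$$k\left(\frac{ck}{d\log b}\right)^{d-1}.$$

*In particular, this quantity is a lower bound on $\mathrm{maj}(G)$ for every equivalent random forest $G$ of size at most $2^b$.*

To approach $k^d$, we need $|A|$ to be close to $k$, so the long sums must share their features. We take $A$ to be an affine plane and let $L_{i,v}$ involve one integer for each of many lines through $v$. This design is borrowed from codes with many disjoint recovery sets [10]. It lets us change the selected address at random while each individual feature is unlikely to change.

The proof compares the total vote that depends on a feature of the selected cell before and after such a change. If reasons were short, this quantity would usually increase. But the change is reversible, so it increases at most half of the time.

To summarize both bounds, consider the random forests $F$ of depth at most $d$ with $|F|\le S$ and $\mathrm{suf}(F)\le k$. Let $\lambda_d(k,S)$ be the least $K$ such that each of them has an equivalent random forest $G$ with $|G|\le S$ and $\mathrm{maj}(G)\le K$.

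**Proposition 6.** *For every fixed $d\ge2$ there is a constant $c_d$ such that, for large $k$ and $k^{c_d}\le S\le2^{\sqrt k/\log k}$,*
$$\Omega\!\left(\frac{k^d}{(\log\log S)^{d-1}}\right)\;\le\;\lambda_d(k,S)\;\le\;O(k^d).$$

Proposition 5 also applies to growing depths. Take $d=\lfloor k^{1/6}\rfloor$ and $b=\lfloor k^{1/3}\rfloor$. The size of $F$ and the lower bound are then both $k^{\Theta(d)}$, and $2^b$ is superpolynomial in $|F|$. Thus every instance has a sufficient reason of size polylogarithmic in $|F|$, while every equivalent forest $G$ of polynomial size has $\mathrm{maj}(G)\ge|F|^{\Omega(1)}$.

## 4 Conclusion

For forests of fixed depth $d$ whose predictions all have sufficient reasons of size at most $k$, pruning irrelevant features gives majoritary reasons of size $O(k^d)$. In the worst case, an equivalent forest with up to $2^{\sqrt k/\log k}$ nodes improves on this by at most a polylogarithmic factor. Our hard forests are constructed rather than trained, so this is consistent with the short reasons observed in [3].

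Two quantitative questions remain open. The first is whether the factor $(\log\log S)^{d-1}$ in Proposition 6 is necessary. The second is how large the size budget must be before the exponent drops. For our examples, a single tree with fewer than $2^{k+1}$ nodes has $\mathrm{maj}\le k$.

## Proofs

### Proof of Proposition 1

In this proof, features take values in $\{-1,1\}$. A tree of depth at most $d$ is a linear combination of indicators of paths of length at most $d$. Hence the score of the forest is a multilinear polynomial $P$ of degree at most $d$.

We use the following consequence of hypercontractivity [15, Theorem 9.22]. Under the uniform distribution on a cube $\{-1,1\}^n$, every real polynomial $H$ of degree at most $d$ satisfies
$$\mathbb E[H^2]\le e^{2d}\,(\mathbb E|H|)^2. \tag{2}$$

*Step 1: separating features from their witnesses.* Let $I$ be the set of indices of the $\kappa$-decisive features, and assume that it is nonempty. For each $i\in I$, fix a witnessing term. It assigns values $u_i\in\{-1,1\}^{U_i}$ to a set $U_i$ of at most $\kappa$ features, with $i\notin U_i$.

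Join $i,j\in I$ by an edge if $j\in U_i$ or $i\in U_j$. This graph has average degree at most $2\kappa$. By Turán's theorem, it has an independent set $Y$ with
$$|Y|\ge\frac{|I|}{2\kappa+1}. \tag{3}$$
Let $Z=[n]\setminus Y$, so that $U_i\subseteq Z$ for every $i\in Y$. Write an instance as $(x,y)$, with $x$ indexed by $Z$ and $y$ by $Y$. For $j\in Y$, define
$$Q_j(x)=\mathbb E_y[P(x,y)\,y_j],$$
where $y$ is uniform. This is a multilinear polynomial of degree at most $d-1$, which we also evaluate on $\mathbb R^Z$.

For $i\in Y$, let $\mathbb E_i$ denote the average over the instances that agree with $u_i$ on $U_i$. On these instances, the class is determined by $y_i$. So there is a sign $\varepsilon_i$ such that $\varepsilon_iy_iP=|P|$ on all of them, and $P>0$ on half of them. Put $\mu_i=\mathbb E_i|P|>0$. Bessel's inequality in $y$, followed by (2) for the restriction of $P$, gives the second of the two relations
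$$\varepsilon_i\,\mathbb E_i[Q_i]=\mu_i,\qquad\sum_{j\in Y}\mathbb E_i[Q_j^2]\le\mathbb E_i[P^2]\le e^{2d}\mu_i^2. \tag{4}$$

*Step 2: a random subspace.* Let $\nu=3\kappa+2$, and let $\Gamma\in\mathbb R^{Z\times\nu}$ have independent standard Gaussian entries. For $i\in Y$, let $\Gamma_i$ consist of the rows indexed by $U_i$. Almost surely these rows are linearly independent. Put
$$g_i=\Gamma_i^{\top}(\Gamma_i\Gamma_i^{\top})^{-1}u_i\in\mathbb R^\nu,$$
with $g_i=0$ if $U_i$ is empty. Then $\Gamma g_i$ agrees with $u_i$ on $U_i$.

Each diagonal entry of $(\Gamma_i\Gamma_i^\top)^{-1}$ is the reciprocal of the squared distance from one row to the span of the others. That squared distance is $\chi^2$-distributed with $\nu-|U_i|+1$ degrees of freedom, so the entry has mean $1/(\nu-|U_i|-1)$. The off-diagonal entries have mean zero, by symmetry under changing the sign of a row. Therefore
$$\mathbb E\|g_i\|^2=\mathbb E\big[u_i^\top(\Gamma_i\Gamma_i^\top)^{-1}u_i\big]=\frac{|U_i|}{\nu-|U_i|-1}\le\frac12.$$
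By Markov's inequality, the event $\mathcal E_i=\{\|g_i\|\le1\}$ has probability at least $1/2$.

Condition on a value of $\Gamma_i$ for which $\mathcal E_i$ holds. The coordinates of $\Gamma g_i$ outside $U_i$ are then independent centered Gaussians of variance $\rho=\|g_i\|^2\le1$. Write the restriction of $Q_j$ by $u_i$ as $\sum_Jc_J\prod_{l\in J}x_l$. Then $Q_j(\Gamma g_i)$ has mean $c_\emptyset$ and second moment $\sum_Jc_J^2\rho^{|J|}\le\sum_Jc_J^2$. Thus, on $\mathcal E_i$,
$$\mathbb E[Q_j(\Gamma g_i)\mid\Gamma_i]=\mathbb E_i[Q_j],\qquad\mathbb E[Q_j(\Gamma g_i)^2\mid\Gamma_i]\le\mathbb E_i[Q_j^2]. \tag{5}$$

*Step 3: the rank bound.* Define a random matrix indexed by $Y\times Y$ by
$$M_{ij}=\mathbf 1_{\mathcal E_i}\,\frac{\varepsilon_i}{\mu_i}\,Q_j(\Gamma g_i).$$
By (4) and (5), we have $\mathbb E[\operatorname{tr}M]\ge|Y|/2$ and $\mathbb E\|M\|_{\mathrm F}^2\le e^{2d}|Y|$.

For fixed $\Gamma$, the functions $g\mapsto Q_j(\Gamma g)$ are polynomials of degree at most $d-1$ in $\nu$ variables. Hence $M$ has rank at most $R=\binom{\nu+d-1}{d-1}$. The trace is at most the sum of the singular values, so $\operatorname{tr}M\le\sqrt R\,\|M\|_{\mathrm F}$. Taking expectations and applying the Cauchy–Schwarz inequality gives
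$$|Y|/2\le\sqrt{R\,e^{2d}\,|Y|}.$$
So $|Y|\le4e^{2d}R$, and (3) completes the proof. ∎

### Proof of Proposition 2

Let $x_i$ be relevant. Choose instances $\mathbf x$ and $\mathbf x'$ of different classes that differ only in $x_i$, and sufficient reasons $t$ and $t'$ for them of size at most $k$. Both terms mention $x_i$, since neither can cover both instances.

The other literals of $t$ and $t'$ all agree with $\mathbf x$, so together they form a term of size at most $2k-2$. An instance covered by this term satisfies $t$ or $t'$ according to its value of $x_i$. Hence $x_i$ is $(2k-2)$-decisive.

By Proposition 1 and $d\le k$, the number of relevant features is at most
$$16k\,e^{2d}\binom{6k+d}{d-1}\le\frac{8d}{3}\,e^{2d}\binom{6k+d}{d}\le e^{3d}\left(\frac{7ek}{d}\right)^d\le\left(\frac{400k}{d}\right)^d.$$
The trees of $F^\circ$ test only relevant features. By inclusion-minimality, the explanations in the statement mention no other feature. ∎

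### Proof of Proposition 3

The decision tree reads all selector features and then the selected cell, if there is one.

For the forest, let $q=|A|$ and define
$$E=\sum_{i\in[r]}\left[\sum_{v\in A}L_{i,v}(L_{i,v}-1)+\Big(\sum_{v\in A}L_{i,v}-1\Big)^2\right].$$
The forms take integer values, so $E$ is a nonnegative integer. It vanishes exactly when an address is selected. Let $W=1+s(qB)^r$ and
$$P=1-\sum_{a\in A^r}\Big(\prod_{i\in[r]}L_{i,a_i}\Big)\sum_{j\in[s]}(1-y_{a,j})-W E.$$
If $a$ is selected, then $P=1-\sum_j(1-y_{a,j})$. If no address is selected, then $P\le1+s(qB)^r-W=0$. So the selector function accepts if and only if the integer $P$ is at least 1.

The degree of $P$ is at most $r+1=d$ (when $r=0$, we have $E=0$). The sum of the absolute values of its coefficients is at most
$$1+2s(qB)^r+6r(qB)^2W=O\big(d\,s\,(qB)^{d+1}\big).$$
Using $x^2=x$, write $P$ as a sum of at most this many multilinear monomials, each with coefficient $\pm1$, allowing repetitions.

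For each summand $+\mu$, take a tree computing $\mu$ and a constant tree 1. For each summand $-\mu$, take a tree computing $\neg\mu$ and a constant tree 0. Add one more constant tree 0. With votes counted as $\pm1$, the two kinds of pairs contribute $2\mu$ and $-2\mu$. The total score is therefore $2P-1$, which is positive exactly when $P\ge1$. Every tree has depth at most $d$ and at most $2d+1$ nodes. ∎

### Proof of Proposition 4

Apply Proposition 3 with $r=d-1$ and $|A|=s=\lfloor k/d\rfloor$, taking the $L_{i,v}$ to be distinct features. The equivalent decision tree has depth at most $d\lfloor k/d\rfloor\le k$, so $\mathrm{suf}(F)\le k$. Every address can be selected, so all $\lfloor k/d\rfloor^d$ cell features are relevant. ∎

### Proof of Proposition 5

*Step 1: the forest.* Put $r=d-1$, $s=\lfloor k/2\rfloor$ and $D=2b+20$. Let $\beta=2^h$ be the least power of two with $\beta\ge1024D$. Then $\beta=O(b)$ and $h=O(\log b)$. For a large enough constant $C$, the hypothesis gives $k\ge72hd\beta^2$. By Bertrand's postulate, there is a prime $p$ with
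$$\beta^2\le\frac{k}{72hd}\le p^2\le\frac{k}{18hd}. \tag{6}$$

Let $A=\mathbb F_p^2$, and let $\Lambda$ be the set of the $\beta p$ lines whose slope is in $\{0,\dots,\beta-1\}$. Each line has $p$ points, each point lies on $\beta$ lines of $\Lambda$, and two distinct points lie on at most one common line.

A *triple* is a set of three features, and its *digit* is their sum minus one. A *register* of length $l$ consists of $l$ triples. If their digits are $\xi_0,\dots,\xi_{l-1}$, its value is $\xi_0+2\xi_1+\dots+2^{l-1}\xi_{l-1}$, an affine form in its features.

For each $i\in[r]$, take a register $Z_{i,\ell}$ of length $h$ for every line $\ell\in\Lambda$, and a register $R_{i,v}$ of length $2h$ for every point $v\in A$. All these registers are disjoint. Set
$$L_{i,v}=R_{i,v}-\sum_{\ell\in\Lambda:\ v\in\ell}Z_{i,\ell}.$$

There are $3r(h\beta p+2hp^2)\le9hdp^2\le k/2$ selector features, and we can take $B=8\beta^2\le k$. Proposition 3 gives a forest $F$ of depth at most $d$ and size $k^{O(d)}$ that satisfies item 1. The number of cells is $N=p^{2r}\ge\beta$.

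Now let $G$ be an equivalent scored forest with $|G|\le2^b$, and write $V=V_G$. For each positive instance $\mathbf x$, fix a shortest term $t(\mathbf x)$ that secures it. One exists, because the term that fixes all features secures $\mathbf x$. Let $K$ be the largest size of these terms. We will prove that
$$K\ge Ns/32. \tag{7}$$
Item 2 then follows from (6), $s\ge k/3$ and $h=O(\log b)$.

*Step 2: the instances.* Consider the following data:

- an ordering of each triple, denoted collectively by $\pi$;
- a bit $\sigma_u$ for each address $u\in A^r$;
- an integer $z_{i,\ell}\in\{0,\dots,\beta-1\}$ for each $i\in[r]$ and $\ell\in\Lambda$;
- an address $a\in A^r$.

They define an instance $\mathbf x(\pi,\sigma,z,a)$ as follows. Every feature of cell $u$ has value $\sigma_u$. The registers hold the values
$$Z_{i,\ell}=z_{i,\ell},\qquad R_{i,v}=\mathbf 1[v=a_i]+\sum_{\ell\in\Lambda:\ v\in\ell}z_{i,\ell}, \tag{8}$$
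written in binary. These values fit, because $1+\beta(\beta-1)<\beta^2$. A binary digit $\xi$ is stored by giving the features of its triple the values $0,1,\xi$, in the order specified by $\pi$.

By (8), this instance selects $a$. It is positive exactly when $\sigma_a=1$.

*Step 3: a reversible change of address.* Draw $\pi$, $\sigma$, $z$ and an index $j\in[s]$ uniformly. For each $i\in[r]$, draw two pairs $(a_i,\ell_i)$ and $(a'_i,\ell'_i)$ uniformly among the pairs consisting of a point and a line of $\Lambda$ through it. All draws are independent. Obtain $z'$ from $z$ by adding 1 to $z_{i,\ell_i}$ and subtracting 1 from $z_{i,\ell'_i}$, for every $i$.

Call the outcome *admissible* if $\sigma_a=\sigma_{a'}=1$ and all entries of $z'$ lie in $\{0,\dots,\beta-1\}$. Since $r\le b$,
$$\Pr[\text{admissible}]\ge\frac14\Big(1-\frac{2r}{\beta}\Big)\ge\frac18. \tag{9}$$
Put $\mathbf x=\mathbf x(\pi,\sigma,z,a)$ and, when $z'$ is in range, $\mathbf x'=\mathbf x(\pi,\sigma,z',a')$. On admissible outcomes, both instances are positive. We need two properties of this pair.

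**Symmetry.** The map
$$(\pi,\sigma,j,z,a,\ell,a',\ell')\longmapsto(\pi,\sigma,j,z',a',\ell',a,\ell)$$
is an involution of the set of admissible outcomes. It preserves probability, since all outcomes are equally likely. It exchanges $(\mathbf x,a)$ with $(\mathbf x',a')$.

**Spread.** By (8), passing from $\mathbf x$ to $\mathbf x'$ changes $R_{i,v}$ by
$$\mathbf 1\big[v\in\ell_i\setminus\{a_i\}\big]-\mathbf 1\big[v\in\ell'_i\setminus\{a'_i\}\big].$$
Let $\Delta$ be the set consisting, for all $i$, of the registers $Z_{i,\ell_i}$ and $Z_{i,\ell'_i}$ and the registers $R_{i,v}$ with $v\in(\ell_i\setminus\{a_i\})\cup\ell'_i$. This set is defined for every outcome, and $\mathbf x$ and $\mathbf x'$ agree on all features outside its registers.

Conditionally on $(\pi,\sigma,j,z,a)$, the line $\ell_i$ is uniform among the $\beta$ lines through $a_i$, and $\ell'_i$ is uniform in $\Lambda$. The lines through $a_i$ meet only at $a_i$. Hence each fixed register belongs to $\Delta$ with conditional probability at most
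$$\frac1\beta+\frac1p\le\frac2\beta. \tag{10}$$

*Step 4: votes that depend on a cell feature.* For an instance $\mathbf v$ and an address $u$, let $\mathbf v^{[u]}$ be $\mathbf v$ with the feature $y_{u,j}$ flipped, and let
$$w(\mathbf v,u)=\sum_{T\in G}\max\{0,\ T(\mathbf v)-T(\mathbf v^{[u]})\}.$$
The dependence on $j$ is left implicit. On an admissible outcome, flipping $y_{a',j}$ makes $\mathbf x'$ negative, so
$$V(\mathbf x')\le V(\mathbf x')-V\big((\mathbf x')^{[a']}\big)\le w(\mathbf x',a'). \tag{11}$$

The triples and the cells partition the features into *groups*. Call an instance *narrow* if, in every tree of $G$, its path tests features from at most $D$ groups.

**Claim.** Fix $j$, and let $\mathbf v$ be positive and narrow. There are at most $2D$ addresses $u$ such that $y_{u,j}$ is absent from $t(\mathbf v)$ and $w(\mathbf v,u)\ge V(\mathbf v)/2$.

To prove this, let $\delta_T\ge0$ be $T(\mathbf v)$ minus the minimum of $T$ over the instances covered by $t(\mathbf v)$. By (1), $\sum_T\delta_T<V(\mathbf v)$. If $y_{u,j}$ is absent from $t(\mathbf v)$, then $t(\mathbf v)$ covers $\mathbf v^{[u]}$, so $T$ contributes at most $\delta_T$ to $w(\mathbf v,u)$. It contributes nothing unless the path of $\mathbf v$ in $T$ tests $y_{u,j}$, which happens for at most $D$ addresses $u$. The sum of $w(\mathbf v,u)$ over the addresses with $y_{u,j}$ absent is thus less than $D\,V(\mathbf v)$, and the claim follows.

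*Step 5: four unlikely events.* Each event below is understood to include the condition that the outcome is admissible.

**(B1)** *One of $\mathbf x$, $\mathbf x^{[a]}$ and $\mathbf x'$ is not narrow.*

Fix everything except $\pi$ and $\sigma$, with $z'$ in range. In each of the three instances, distinct groups are independent, and every feature takes any prescribed value with probability at most $2/3$. A path that tests more than $D$ groups is therefore followed with probability at most $(2/3)^D\le2^{-b-10}$. There are at most $2^b$ root-to-leaf paths in $G$, so $\Pr[\mathrm{B1}]\le3/1024$.

**(B2)** *Both $\mathbf x$ and $\mathbf x^{[a]}$ are narrow, and $w(\mathbf x',a)<w(\mathbf x,a)/2$.*

Fix $(\pi,\sigma,j,z,a)$ so that these two instances are narrow. We may assume $w(\mathbf x,a)>0$, since otherwise the event cannot occur. Call a tree *disturbed* if its path on $\mathbf x$ or on $\mathbf x^{[a]}$ tests a feature of a register in $\Delta$. The two paths meet at most $2D$ registers. By (10), each tree is disturbed with probability at most $4D/\beta$.

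An undisturbed tree contributes the same amount to $w(\mathbf x',a)$ as to $w(\mathbf x,a)$, and all contributions are nonnegative. So B2 requires the disturbed trees to account for more than half of $w(\mathbf x,a)$. By Markov's inequality, $\Pr[\mathrm{B2}]\le8D/\beta\le8/1024$.

**(B3)** *The feature $y_{a,j}$ occurs in $t(\mathbf x')$.*

By symmetry, this has the same probability as the event that the outcome is admissible and $y_{a',j}$ occurs in $t(\mathbf x)$. The pair $(a',j)$ is uniform and independent of $\mathbf x$. Hence $\Pr[\mathrm{B3}]\le K/(Ns)$.

**(B4)** *The instance $\mathbf x'$ is narrow, $y_{a,j}$ is absent from $t(\mathbf x')$, and $w(\mathbf x',a)\ge V(\mathbf x')/2$.*

By symmetry, we may replace $(\mathbf x',a)$ by $(\mathbf x,a')$. The address $a'$ is uniform and independent of $(\mathbf x,j)$. The claim gives $\Pr[\mathrm{B4}]\le2D/N\le2/1024$.

*Step 6: conclusion.* Consider an admissible outcome in none of the four events. Then
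$$w(\mathbf x,a)\;\le\;2\,w(\mathbf x',a)\;<\;V(\mathbf x')\;\le\;w(\mathbf x',a').$$
The first inequality holds because B1 and B2 fail. The second holds because B1, B3 and B4 fail. The third is (11).

By symmetry, the strict inequality $w(\mathbf x,a)<w(\mathbf x',a')$ holds on at most half of the admissible outcomes. So at least half of them lie in one of the four events. With (9), this gives
$$\frac1{16}\le\frac{13}{1024}+\frac{K}{Ns},$$
which implies (7).

Finally, if $G$ is a random forest, every majoritary reason for a positive instance secures it. Hence $\mathrm{maj}(G)\ge K$. ∎

### Proof of Proposition 6

The upper bound follows from Proposition 2, with $G=F^\circ$.

For the lower bound, let $b=\lceil\log S\rceil$. For fixed $d$ and large $k$, we have $b\ge d$. Also $Cdb^2\log b=O(k/\log k)$, which is at most $k$. So Proposition 5 applies. Choose $c_d$ so that the forest it provides has size at most $k^{c_d}\le S$. Every equivalent random forest $G$ with $|G|\le S\le2^b$ then satisfies
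$$\mathrm{maj}(G)\ge k\left(\frac{ck}{d\log b}\right)^{d-1}=\Omega\!\left(\frac{k^d}{(\log\log S)^{d-1}}\right).\qquad∎$$
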